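# Stability limits of distributed learning with compressed gradients and message-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantized incremental aggregated gradient method (Q-IAG) of Khirirat, Feyzmahdavian and Johansson, the master reuses each compressed gradient until a newer one arrives. We study how much compression the method tolerates on strongly convex sums of smooth convex losses when the delays, bounded by $\tau$, may depend on the messages. Let $\kappa$ be a sparsity-adjusted condition number. For homogeneous, mean-square continuous, unbiased quantizers of relative variance $\beta$, worst-case stability at small step-sizes is decided by $\beta\kappa\tau^2/(2\tau+1)$. If this number is below one, the iterates converge linearly to a ball. If it is above one, they can diverge in mean square, already with two workers when $\kappa>2$. For two workers, $\kappa\ge8$ and dimension at least $\kappa\tau^2$, we also show that the best homogeneous unbiased sparsifier needs a budget of $\Theta(\kappa\tau)$ coordinates per message. A three-variable example shows that the instability occurs with the ternary quantizer when latency depends only on message length.

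## 1. Introduction

Many learning tasks amount to minimizing a sum of losses,

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^m f_i(x), \tag{1.1}$$

where worker $i$ holds $f_i$ and a master holds the iterate. The incremental aggregated gradient method (IAG) [2] avoids waiting for slow workers: the master stores the latest gradient from each worker and steps along their sum. To reduce traffic as well, Khirirat, Feyzmahdavian and Johansson [1] let the workers apply an unbiased random quantizer $Q$. This gives the Q-IAG iteration

$$x_{k+1}=x_k-\gamma\sum_{i=1}^m q^i_{k-\tau_k^i},\qquad q_t^i=Q(\nabla f_i(x_t)),\qquad 0\le\tau_k^i\le\tau. \tag{1.2}$$

Their guarantee for strongly convex problems [1, Section 6] covers every such quantizer and every delay bound. A sufficiently small step-size gives linear convergence to a ball, whose radius vanishes with the step-size. Compression and staleness thus appear to cost only speed.

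The proof treats a stored message as unbiased given the current iterate, which is valid if the quantizer is redrawn at every use. On a parameter server, however, each message is quantized once. Compressed messages also have random lengths, so the number of iterations for which a message is used can depend on its content. This creates a bias that a small step-size does not remove.

**Contributions.** We determine how far the guarantee extends. Let $\beta$ be the relative variance of $Q$ and let $\kappa$ be the condition number defined in Section 2.

1. For message-dependent delays and homogeneous, mean-square continuous quantizers, the worst-case stability threshold at small step-sizes is exactly $\beta\kappa\tau^2/(2\tau+1)=1$ (Theorems 4.2 and 5.1). The converse needs a lower bound on $\kappa$, which is $\kappa>2$ for an even number of workers sharing all coordinates. For arbitrary unbiased quantizers we locate the threshold within a factor of two.
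2. We prove a lower bound for *every* homogeneous unbiased quantizer that sends at most $c$ coordinates. With two workers, $\kappa\ge8$ and $d\ge\kappa\tau^2$, stability requires $c>\kappa\tau/288$. Sampling by squared magnitude achieves it with $c=\lceil\kappa\tau\rceil$ (Corollary 6.2).
3. We give a least-squares problem on which ternary Q-IAG diverges for every constant step-size if long messages arrive one iteration late. On the same problem, the synchronous step-size rule of [1] that reads the realized conflict graph diverges (Section 7).

For delays that ignore the messages, our analysis confirms the qualitative conclusion of [1], with a step-size range that is optimal up to a constant (Theorem 4.1).

**Related work.** Uncompressed IAG has complexity linear in the delay bound and the condition number [3, 4]. Wang, Jin, Wai and Gu [5] pointed out that stored noise is correlated with the iterate, and analyzed IAG with noisy gradients under delays independent of that noise. Theorem 4.1 is a constant-step counterpart of their result.

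Delays that depend on the samples have been studied for asynchronous SGD, most recently by Dahan, Reshef, Goldstein and Levy [6]; see also [7, 8]. Those methods have no table in which the schedule decides how often a gradient is reused, and they converge for suitable step-sizes. Lower bounds for unbiased compression, such as [9], count rounds in synchronous models.

The closest earlier counterexample is that of Beznosikov, Horváth, Richtárik and Safaryan [10], in which distributed gradient descent diverges with the *biased* Top-1 compressor. We are not aware of an earlier stability threshold or sparsity lower bound for stored *unbiased* messages. The constant in our threshold comes from the bound of Gumbel [11] and Hartley and David [12] on an expected maximum.

## 2. Notations and Assumptions

We write $[a,b]$ for a range of integers, $v^j$ for a coordinate of $v$, $e_j$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere.

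**Assumption 2.1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.2.** The sum $f$ is $\mu$-strongly convex, with minimizer $x^\star$.

**Assumption 2.3.** Every $f_i$ depends only on the coordinates in a set $S_i$, and no coordinate lies in more than $r$ of these sets.

The last assumption always holds with $r=m$. The parameter $r$ is the one used in [13]. Summing coordinate by coordinate gives

$$\sum_i\|x_{S_i}\|^2\le r\|x\|^2,\qquad \Big\|\sum_iv_i\Big\|^2\le r\sum_i\|v_i\|^2\quad\text{if }\operatorname{supp}(v_i)\subseteq S_i. \tag{2.1}$$

The analysis in [1] uses instead $\sigma=\min\{\sqrt{m(1+\Delta_{\rm ave})},\,1+\Delta_{\max}\}$. Here $\Delta_{\rm ave}$ and $\Delta_{\max}$ are the average and maximum degrees of the conflict graph, which joins workers whose supports meet. Workers sharing a coordinate form a clique, so the smallest valid $r$ is at most $\sigma$.

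By (2.1), $f$ is $rL$-smooth. We set

$$\kappa=\frac{rL}{\mu}\ge1,\qquad \zeta^2=\sum_i\|\nabla f_i(x^\star)\|^2.$$

An iteration *diverges* if $\limsup_k(\mathbf E\|x_k-x^\star\|^2)^{1/k}>1$ for some initial point.

## 3. Unbiased random quantization

We write $Q(v,\omega)$ when the random seed $\omega$ matters.

**Definition 3.1.** An *unbiased random quantizer* (URQ) with parameters $0<\nu\le\beta$ is a measurable map such that, for all $u,v\in\mathbb R^d$,

1. $\operatorname{supp}Q(v)\subseteq\operatorname{supp}(v)$ and $\mathbf EQ(v)=v$;
2. $\mathbf E\|Q(v)-v\|^2\le\beta\|v\|^2$;
3. $\mathbf E\langle u,Q(v)-v\rangle^2\le\nu\|u\|^2\|v\|^2$.

The quantizer is

- *homogeneous* if $Q(tv,\omega)=tQ(v,\omega)$ for all real $t$;
- *regular* if it is homogeneous and $v\mapsto Q(v,\cdot)$ is continuous in mean square;
- *$c$-sparse* if no output has more than $c$ nonzero entries;
- *sign-preserving* if $Q^j(v)v^j\ge0$ always holds.

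Since $\nu=\beta$ is always admissible, these are the URQs of [1], whose parameter $\alpha$ is $1+\beta$.

### 3.1. Examples

Let the $\omega^j$ be independent and uniform on $(0,1)$. The *gradient sparsifier* [14] with fixed probability $p$ has $Q^j(v)=v^j\mathbf 1\{\omega^j<p\}/p$. The *low-precision quantizer* [15] with $s$ levels has

$$Q^j(v)=\frac{\|v\|}{s}\operatorname{sign}(v^j)\Big\lfloor \frac{s|v^j|}{\|v\|}+\omega^j\Big\rfloor,\qquad Q(0)=0.$$

As in [1], the case $s=1$ is called the *ternary quantizer*. All three are regular: at each $v$ they are continuous for almost every seed, and dominated convergence applies.

We also use length-squared sampling, a standard tool in sublinear algorithms [16].

**Definition 3.2.** The *length-squared sparsifier* draws independent indices $J_1,\dots,J_c$ with $\mathbf P(J_l=j)=(v^j)^2/\|v\|^2$ and returns

$$Q(v)=\frac1c\sum_{l=1}^c\frac{\|v\|^2}{v^{J_l}}\,e_{J_l},\qquad Q(0)=0.$$

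Each vector $\|v\|^2e_{J_l}/v^{J_l}$ has mean $v$, and its second moment in direction $u$ is $\|v\|^2\sum_{j\in\operatorname{supp}(v)}(u^j)^2$. Hence this is a homogeneous, sign-preserving, $c$-sparse URQ with $\nu=1/c$ and $\beta=d/c$.

### 3.2. Delays

In (1.2) we take $q_t^i=Q(\nabla f_i(x_t),\omega_t^i)$ with independent, identically distributed seeds, and $x_t=x_0$ for $t<0$. Each message is drawn once. A worker may produce a message in every iteration, and a message may be superseded before it is used.

Delays are *oblivious* if they are deterministic. Random delays that are independent of the seeds reduce to this case by conditioning. Delays are *adaptive* if $\tau_k^i\in[0,\tau]$ is a function of the seeds with time index at most $k$.

Most of our lower bounds need only *two-speed delays*. Worker $i$ has a set $A_i$ of fast seeds. A message with a fast seed arrives at once, any other message takes $\tau$ iterations, and the master keeps the received message with the latest time stamp:

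$$\tau_k^i=\min\{j\in[0,\tau]:\ \omega^i_{k-j}\in A_i\ \text{ or }\ j=\tau\}.$$

## 4. Convergence Analysis of Q-IAG

Oblivious delays provide the baseline.

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold, let $Q$ be a URQ and let the delays be oblivious. If $0<\gamma\le1/\big(144(\tau+1)(r+\beta)L\big)$, then

$$\mathbf E\|x_k-x^\star\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^k\|x_0-x^\star\|^2+\frac{72\gamma(\tau+1)\beta\zeta^2}{\mu}.$$

*Proof.* Given in Appendix A. ∎

Only the constant in this step-size range can be improved. Take $r$ workers with $f_i(x)=Lx^2/2$, delays $\tau_k^i=k\bmod(\tau+1)$, and $Q(v)=(1\pm\sqrt\beta)v$ with a fair random sign. With $T=\gamma(\tau+1)$, each period multiplies $\mathbf Ex_k^2$ by $(1-TrL)^2+T^2r\beta L^2$. This exceeds one when $\gamma>2/\big((\tau+1)(r+\beta)L\big)$.

For adaptive delays, the decisive quantity is

$$\Gamma=\frac{\tau^2}{2\tau+1}\,\nu\kappa.$$

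**Theorem 4.2.** Let Assumptions 2.1–2.3 hold, let $\tau\ge1$ and let the delays be adaptive. Suppose that one of the following holds.

(i) $Q$ is any URQ, $\theta=2\Gamma<1$ and $K=1$.

(ii) $Q$ is regular, $\Gamma<\theta<\min\{1,2\Gamma\}$, and $K\ge1$ is a sufficiently large constant that depends only on the quantizer and on $\theta/\Gamma$.

If

$$0<\gamma\le\frac{1-\theta}{144K^2(\tau+1)\big(1+(\tau+1)\beta\big)rL},$$

then

$$\mathbf E\|x_k-x^\star\|^2\le\Big(1-\frac{(1-\theta)\gamma\mu}2\Big)^k\|x_0-x^\star\|^2+\frac{40\theta\zeta^2}{(1-\theta)^2\mu L}+\frac{72\gamma(\tau+1)^2r\beta\zeta^2}{(1-\theta)\mu}.$$

*Proof.* Given in Appendix B. ∎

Every regular quantizer with $\Gamma<1$ is therefore stable, and convergence is exact when $\zeta=0$. If $\nu=\beta$, then $\Gamma<1$ forces $(\tau+1)\beta<6$. Away from the threshold, the step-size then has the same order $1/(\tau rL)$ as without compression.

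Unlike Theorem 4.1, this result restricts the quantizer, and one of its residual terms does not vanish with $\gamma$. We show next that both features are necessary.

## 5. Divergence Above the Threshold

**Theorem 5.1.** Fix $\tau\ge1$, $\beta>0$, $L$, $\mu$ and $r\ge2$. Suppose that $\kappa>n$ for some divisor $n\ge2$ of $r$. There is a least-squares problem in $\mathbb R^n$ with $m=r$ and $\zeta=0$ that satisfies Assumptions 2.1–2.3 and has the following properties.

(a) If $\beta\kappa\tau^2/(2\tau+1)>1$, there are a regular URQ with parameters $\nu=\beta$ and adaptive delays for which Q-IAG diverges for all sufficiently small $\gamma>0$.

(b) If $\beta\kappa\tau>4$, there are such a URQ and two-speed delays for which Q-IAG diverges for every $\gamma>0$.

If $\kappa\ge50n$, both quantizers are sign-preserving.

*Proof.* Given in Appendix C. ∎

Part (a) shows that the condition $\Gamma<1$ is sharp, including its constant, for every $\tau\ge1$. By part (b), no constant step-size helps once $\Gamma\ge2$. On these problems $\sigma=r$, so the threshold is also sharp in terms of the conflict graph.

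**Proposition 5.2.** Let $r$ be even, $0<\mu\le rL$, $\zeta>0$, $\tau\ge1$ and $0<\beta\tau\le4$. There are a scalar least-squares problem with these parameters, a regular URQ with $\nu=\beta$ and two-speed delays such that, for every $\gamma>0$ and every $x_0$,

$$\limsup_{k\to\infty}\mathbf E|x_k-x^\star|^2\ge\frac{\beta\kappa\tau\,\zeta^2}{36\,\mu L}.$$

*Proof.* Given in Appendix D. ∎

For $\nu=\beta$ and $\Gamma\le1/4$, this matches the step-size-independent term in Theorem 4.2(i) up to an absolute constant.

## 6. Message Size Required for Stability

Theorem 5.1 chooses the worst quantizer of a given variance, whereas a designer would choose the best one. The next result applies to every homogeneous design.

**Theorem 6.1.** Let $Q$ be a homogeneous $c$-sparse URQ on $\mathbb R^d$ with $1\le c\le d/2$, and let $\tau\ge1$. Suppose that

$$\kappa=\frac{2L}{\mu}\ \ge\ 4+144\max\Big\{\frac c\tau,\ \frac{c^2}d\Big\}.$$

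There are a quadratic problem with $m=r=2$ and $\zeta=0$ that satisfies Assumptions 2.1–2.3, and two-speed delays, for which Q-IAG diverges for every $\gamma>0$.

*Proof.* Given in Appendix E. ∎

Fix $d,L,\mu,\tau$ and $m=r=2$. Let $c^\star$ be the least $c$ for which some homogeneous $c$-sparse URQ and some $\gamma>0$ guarantee $\mathbf E\|x_k-x^\star\|^2\to0$. The guarantee must hold for all problems with $\zeta=0$ that satisfy Assumptions 2.1–2.3, all initial points and all adaptive delays.

**Corollary 6.2.** For $\kappa\ge8$ and $\tau\ge1$,

$$\min\Big\{\frac{\kappa\tau}{288},\ \sqrt{\frac{\kappa d}{288}},\ \frac d2\Big\}<c^\star\le\lceil\kappa\tau\rceil.$$

In particular, $\kappa\tau/288<c^\star\le\lceil\kappa\tau\rceil$ whenever $d\ge\kappa\tau^2$.

*Proof.* If $c$ is at most the minimum on the left, Theorem 6.1 applies. If $c\ge\kappa\tau$, the length-squared sparsifier has $2\Gamma\le2\tau/(2\tau+1)<1$, so Theorem 4.2(i) applies. ∎

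In high dimension, the required number of coordinates is thus independent of $d$. The sparsifier that attains it samples by squared magnitude, whereas the variance-minimizing sparsifier of [14] samples by magnitude. The corollary concerns the size of one message; the guaranteed step-size still depends on $d$ through $\beta=d/c$.

## 7. Examples with Standard Quantizers

The instability does not need a specially designed quantizer or schedule. Consider the strongly convex problem

$$f_i(x)=\tfrac12\langle a_i,x\rangle^2,\qquad a_1=(1.99,1,1),\quad a_2=(1,1,0),\quad a_3=(1,0,1), \tag{7.1}$$

which has $\zeta=0$. Following [1, Section 5], we take the support of a message to be $\operatorname{supp}Q(a_i,\omega_t^i)$. This is its actual support whenever the gradient is nonzero.

**Proposition 7.1.** Apply Q-IAG with the ternary quantizer to (7.1). Suppose that messages with at most one coordinate in their support arrive at once, and that all others take one iteration. Then the method diverges for every $\gamma>0$.

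The second example is synchronous. Let $\sigma_k$ be the value of $\sigma$ for the conflict graph of the messages at iteration $k$. In [1, Section 5], $\sigma_k$ is observed to be smaller than $\sigma$ in experiments, and the proof of the strongly convex result is said to give guarantees in terms of $\sigma_k$ as well. That proof uses step-sizes proportional to $1/\sigma_k$.

**Proposition 7.2.** Apply $x_{k+1}=x_k-(\gamma/\sigma_k)\sum_iq_k^i$ to (7.1), using the gradient sparsifier with $p=1/2$. Then the method diverges for every $\gamma>0$.

*Proof of both propositions.* Given in Appendix F. ∎

The constant-step theorem of [1, Section 5] is unaffected. In both examples, the weight given to a message is correlated with its quantization error.

## 8. Conclusions and Future Work

When delays ignore the messages, a smaller step-size compensates for any amount of unbiased compression in Q-IAG. When they can depend on the messages, the worst-case threshold for regular quantizers is $\Gamma=1$, and homogeneous sparsifiers need $\Theta(\kappa\tau)$ coordinates in the two-worker, high-dimensional setting.

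Our lower bounds concern the iterations studied here and establish divergence in mean square. They do not apply to every asynchronous algorithm. We leave open whether an intermediate step-size can guarantee stability when $1<\Gamma<2$, the exact constant for irregular quantizers, and the order of $c^\star$ when $\kappa\ll d\ll\kappa\tau^2$.

## Appendix A. Proof of Theorem 4.1

Let $\mathcal F_t$ be generated by the seeds with time index below $t$, so that $x_t$ is $\mathcal F_t$-measurable. The error $\xi_t^i=q_t^i-\nabla f_i(x_t)$ is supported in $S_i$ and has mean zero given $\mathcal F_t$. All iterates have finite second moments, by induction. Define

$$h_k^i=\nabla f_i(x_{k-\tau_k^i})-\nabla f_i(x^\star),\qquad \bar\xi_k=\sum_i\xi^i_{k-\tau_k^i},\qquad g_k=\sum_ih_k^i+\bar\xi_k.$$

Then $x_{k+1}=x_k-\gamma g_k$. Let $p_k=\sum_{t=k-\tau}^{k-1}|x_{t+1}-x_t|$, with absolute values taken entrywise, and put

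$$U_k^2=\mathbf E\|x_k-x^\star\|^2,\quad H_k^2=\mathbf E\sum_i\|h_k^i\|^2,\quad P_k^2=\mathbf E\|p_k\|^2,\quad w_k=\mathbf E\|g_k\|^2.$$

With $w_t=0$ for $t<0$, the Cauchy–Schwarz inequality gives

$$P_k^2\le\gamma^2\tau\sum_{t=k-\tau}^{k-1}w_t. \tag{A.1}$$

Any two iterates with indices in $[k-\tau,k]$ differ entrywise by at most $p_k$. Hence (2.1) and Minkowski's inequality give, for every $t$ in this range,

$$G_t:=\Big(\mathbf E\sum_i\|\nabla f_i(x_t)\|^2\Big)^{1/2}\le H_k+\zeta+\sqrt rLP_k. \tag{A.2}$$

Both convergence theorems follow from the next lemma. Its final summation is the argument of [4].

**Lemma A.1.** Let $0\le B\le N$, $K\ge1$, $\theta=B^2L/\mu<1$ and $\epsilon=1-\theta$. Put $Y_k=H_k+\zeta+K\sqrt rLP_k$, and suppose that for all $k\ge0$

$$\mathbf E\|\bar\xi_k\|^2\le N^2Y_k^2,\qquad -\mathbf E\langle\bar\xi_k,x_{k-\tau}-x^\star\rangle\le BU_{k-\tau}Y_k. \tag{A.3}$$

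If $T:=\gamma(\tau+1)\le\epsilon/\big(144K^2(r+N^2)L\big)$, then

$$U_k^2\le\Big(1-\frac{\epsilon\gamma\mu}2\Big)^kU_0^2+\frac{40\theta\zeta^2}{\epsilon^2\mu L}+\frac{72TN^2\zeta^2}{\epsilon\mu}.$$

*Proof.* Let $D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. For $y=x_{k-\tau_k^i}$ we have the identity

$$\langle h_k^i,x_k-x^\star\rangle=D_i(x_k,x^\star)+D_i(x^\star,y)-D_i(x_k,y).$$

Convexity and smoothness give $D_i(x^\star,y)\ge\|h_k^i\|^2/(2L)$ and $D_i(x_k,y)\le\frac L2\|(p_k)_{S_i}\|^2$. Strong convexity gives $\sum_iD_i(x_k,x^\star)\ge\frac\mu2\|x_k-x^\star\|^2$.

Since $U_{k-\tau}\le U_k+P_k$ and $B\le N$, (A.3) implies

$$-\mathbf E\langle\bar\xi_k,x_k-x^\star\rangle\le BU_kY_k+2NP_kY_k.$$

Expanding $\|x_{k+1}-x^\star\|^2$, and omitting the index $k$ on the right, we obtain

$$\frac{U_{k+1}^2-U_k^2}\gamma\le-\mu U^2-\frac{H^2}L+rLP^2+2BUY+4NPY+\gamma w. \tag{A.4}$$

Let $\theta'=\theta/(1-\epsilon/2)$, so that $\theta'\le\min\{1-\epsilon/2,\,2\theta\}$. By Young's inequality,

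$$2BUY\le\Big(1-\frac\epsilon2\Big)\mu U^2+\frac{\theta'}LY^2,\qquad Y^2\le\Big(1+\frac\epsilon4\Big)H^2+\frac{10}\epsilon\big(\zeta^2+K^2rL^2P^2\big).$$

The first four terms on the right of (A.4) therefore sum to at most

$$-\frac{\epsilon\mu}2U^2-\frac\epsilon{4L}H^2+\frac{20\theta}{\epsilon L}\zeta^2+\frac{11K^2rL}\epsilon P^2.$$

For the last two terms, use $4NPY\le P^2/T+4TN^2Y^2$, $\gamma w\le-3Tw+4Tw$ and $w\le2rH^2+2N^2Y^2$. These two terms sum to at most

$$\frac{P^2}T-3Tw+8TrH^2+36TN^2\big(H^2+\zeta^2+K^2rL^2P^2\big).$$

By the bound on $T$, the total coefficient of $H^2$ is nonpositive, and that of $P^2$ is at most $(1+11/144+36/144^2)/T\le2/T$. With (A.1) we get

$$U_{k+1}^2\le\rho U_k^2-3\gamma Tw_k+2\gamma^2\sum_{t=k-\tau}^{k-1}w_t+\gamma\Big(\frac{20\theta}{\epsilon L}+36TN^2\Big)\zeta^2,\qquad\rho=1-\frac{\epsilon\gamma\mu}2.$$

Since $\mu\le rL$, we have $\rho^\tau\ge1-T\mu/2\ge2/3$. When the recursion is unrolled to bound $U_k^2$, the coefficient of each $w_t$ is at most $\gamma\rho^{k-1-t}(-3T+2\gamma\tau\rho^{-\tau})\le0$. Summing the remaining geometric series proves the lemma. ∎

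Now let the delays be deterministic. The errors $\xi^i_{k-\tau_k^i}$ have mean zero given $\mathcal F_{k-\tau}$. They are also pairwise orthogonal: for different times by conditioning on the later one, and for equal times by independence of the seeds. Thus

$$\mathbf E\langle\bar\xi_k,x_{k-\tau}-x^\star\rangle=0,\qquad \mathbf E\|\bar\xi_k\|^2\le\beta(H_k+\zeta)^2.$$

Lemma A.1 with $B=0$, $N^2=\beta$ and $K=1$ gives the theorem. ∎

## Appendix B. Proof of Theorem 4.2

An adaptive schedule can at worst select the most harmful of $\tau+1$ messages. Part (ii) of the next lemma is from [11, 12], and part (i) rests on Samuelson's inequality [17].

**Lemma B.1.** Let $Z_0,\dots,Z_\tau$ have mean zero and finite variance.

(i) If they are uncorrelated, then $\mathbf E\max_tZ_t\le\frac\tau{\tau+1}\big(\sum_t\mathbf EZ_t^2\big)^{1/2}$.

(ii) If they are independent and identically distributed, then $\mathbf E\max_tZ_t\le\frac\tau{\sqrt{2\tau+1}}(\mathbf EZ_0^2)^{1/2}$.

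*Proof.* (i) Let $\bar Z$ be the average. The Cauchy–Schwarz inequality gives

$$\max_tZ_t-\bar Z\le\Big(\frac\tau{\tau+1}\sum_t(Z_t-\bar Z)^2\Big)^{1/2}.$$

For uncorrelated variables, $\mathbf E\sum_t(Z_t-\bar Z)^2=\frac\tau{\tau+1}\sum_t\mathbf EZ_t^2$. Jensen's inequality gives the claim.

(ii) If $F^{-1}$ is the quantile function, then $\mathbf E\max_tZ_t=\int_0^1F^{-1}(y)\big((\tau+1)y^\tau-1\big)\,dy$. Apply the Cauchy–Schwarz inequality and

$$\int_0^1\big((\tau+1)y^\tau-1\big)^2dy=\frac{\tau^2}{2\tau+1}. \tag{B.1}$$

∎

We verify (A.3) with $N^2=(\tau+1)r\beta$ and $B^2=\theta\mu/L$. Put $B_0^2=\Gamma\mu/L=r\nu\tau^2/(2\tau+1)$, and note that $B^2\le2B_0^2\le N^2$. Below, $t$ ranges over $[k-\tau,k]$.

By (2.1), $\|\bar\xi_k\|^2\le r\sum_{i,t}\|\xi_t^i\|^2$. Together with (A.2), this proves the first inequality in (A.3). For the second, let $u=x_{k-\tau}-x^\star$ and $Z_t^i=-\langle\xi_t^i,u_{S_i}\rangle$. Whatever the delays,

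$$-\langle\bar\xi_k,u\rangle\le\sum_i\max_tZ_t^i.$$

*Case (i).* Write $\mathbf E'$ for expectation given $\mathcal F_{k-\tau}$. For fixed $i$, the $Z_t^i$ are martingale differences, and

$$\mathbf E'(Z_t^i)^2\le\nu\|u_{S_i}\|^2\,\mathbf E'\|\nabla f_i(x_t)\|^2.$$

Apply Lemma B.1(i) conditionally, and then the Cauchy–Schwarz inequality, (2.1) and (A.2):

$$-\mathbf E\langle\bar\xi_k,u\rangle\le\frac{\tau\sqrt{r\nu}}{\tau+1}U_{k-\tau}\Big(\sum_tG_t^2\Big)^{1/2}\le\frac{\tau\sqrt{r\nu}}{\sqrt{\tau+1}}U_{k-\tau}Y_k\le\sqrt2B_0U_{k-\tau}Y_k.$$

Since $B=\sqrt2B_0$ in this case, (A.3) holds.

*Case (ii).* Let $\xi(v,\omega)=Q(v,\omega)-v$ and define $\eta>0$ by $1+3\eta=\sqrt{\theta/\Gamma}$. We claim that there is a constant $K_0$ with

$$\big(\mathbf E\|\xi(v,\omega)-\xi(v',\omega)\|^2\big)^{1/2}\le\sqrt\nu\big(\eta\|v\|+K_0\|v-v'\|\big)\quad\text{for all }v,v'. \tag{B.2}$$

Uniform continuity on the ball of radius two, together with homogeneity, gives $\epsilon_0\in(0,1]$ such that the left side is at most $\sqrt\nu\,\eta\|v\|$ whenever $\|v-v'\|\le\epsilon_0\|v\|$. Otherwise the left side is at most

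$$\sqrt\beta(\|v\|+\|v'\|)\le\sqrt\beta(1+2/\epsilon_0)\|v-v'\|.$$

This proves the claim.

Now set $\hat\xi_t^i=\xi(\nabla f_i(x_{k-\tau}),\omega_t^i)$ and $\hat Z_t^i=-\langle\hat\xi_t^i,u_{S_i}\rangle$. Then

$$\max_tZ_t^i\le\max_t\hat Z_t^i+\|u_{S_i}\|\Big(\sum_t\|\xi_t^i-\hat\xi_t^i\|^2\Big)^{1/2}.$$

For fixed $i$, the $\hat Z_t^i$ are independent and identically distributed given $\mathcal F_{k-\tau}$. Bound the first term by Lemma B.1(ii) and the second by (B.2), and sum over $i$ as before. This yields

$$-\mathbf E\langle\bar\xi_k,u\rangle\le B_0U_{k-\tau}G_{k-\tau}+\sqrt{(\tau+1)r\nu}\;U_{k-\tau}\big(\eta G_{k-\tau}+K_0\sqrt rLP_k\big).$$

For $\tau\ge1$ we have $(\tau+1)(2\tau+1)\le6\tau^2$, so $\sqrt{(\tau+1)r\nu}\le3B_0$. By (A.2), the right side is at most $BU_{k-\tau}Y_k$ for any $K\ge1+3K_0$.

In both cases, Lemma A.1 gives the theorem. ∎

## Appendix C. Proof of Theorem 5.1

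Write $\bar x_k=\mathbf Ex_k$. The following two lemmas are also used in the later appendices.

**Lemma C.1.** Let $Q$ be homogeneous and let $\nabla f_i(x)=\varphi(x)a$, where $\varphi$ is affine and $a$ is a fixed vector. Suppose that worker $i$ has two-speed delays with a fast set $A$ of probability $p$. Then

$$\mathbf Eq^i_{k-\tau_k^i}=\sum_{j=0}^{\tau-1}\varphi(\bar x_{k-j})(1-p)^j\,\mathbf E[Q(a)\mathbf 1_A]+\varphi(\bar x_{k-\tau})(1-p)^\tau a.$$

*Proof.* By homogeneity, $q^i_{k-j}=\varphi(x_{k-j})Q(a,\omega^i_{k-j})$. The product $\mathbf 1\{\tau_k^i=j\}Q(a,\omega^i_{k-j})$ depends only on $\omega^i_{k-j},\dots,\omega_k^i$, and these seeds are independent of $x_{k-j}$. The event $\tau_k^i=j$ requires the $j$ newer seeds to be slow and, if $j<\tau$, the seed $\omega^i_{k-j}$ to be fast. Take expectations and sum over $j$. ∎

We call the sum of the vector coefficients the *effective direction*:

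$$\tilde a=W\,\mathbf E[Q(a)\mathbf 1_A]+(1-p)^\tau a,\qquad W=\sum_{j=0}^{\tau-1}(1-p)^j. \tag{C.1}$$

**Lemma C.2.** Suppose that $\bar x_{k+1}=\bar x_k-\gamma\sum_{j=0}^\tau M_j\bar x_{k-j}$ for $k\ge0$, with $\bar x_k=x_0$ for $k\le0$. Suppose also that $M=\sum_jM_j$ has negative determinant. Then for every $\gamma>0$ there is $z>1$ such that $\limsup_k\|\bar x_k\|^{1/k}\ge z$ for all $x_0$ outside a proper subspace.

*Proof.* Let $F(z)=(z-1)I+\gamma\sum_jz^{-j}M_j$. Its determinant is negative at $z=1$ and positive for large $z$, so it vanishes at some $z>1$.

The increments $y_k=\bar x_{k+1}-\bar x_k$ obey the same recursion, with $y_0=-\gamma Mx_0$ and $y_k=0$ for $k<0$. If $\limsup_k\|\bar x_k\|^{1/k}<z$, then $\hat y=\sum_{k\ge0}z^{-k}y_k$ converges. Multiplying the recursion by $z^{-k}$ and summing gives $F(z)\hat y=-z\gamma Mx_0$. Hence $x_0$ lies in the proper subspace $M^{-1}\operatorname{range}F(z)$. ∎

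When $x^\star=0$, this conclusion implies divergence, because $\mathbf E\|x_k\|^2\ge\|\bar x_k\|^2$.

**The problem.** Let $s=\kappa^{-1/2}$, let $\mathbf 1$ be the all-ones vector in $\mathbb R^n$, and put $e=\mathbf 1/\sqrt n$ and $\Pi=I-ee^{\mathsf T}$. Define the unit vectors

$$a_l=se+\sqrt{\frac{(1-s^2)n}{n-1}}\Big(e_l-\frac{\mathbf 1}n\Big),\qquad l\in[1,n].$$

Assign each vector to $r/n$ workers, write $a_i$ for the vector of worker $i$, and let $f_i(x)=\frac L2\langle a_i,x\rangle^2$. Then $\sum_ia_i=rse$ and

$$\nabla^2f=\mu\,ee^{\mathsf T}+\lambda\Pi,\qquad\lambda=\frac{rL(1-s^2)}{n-1}.$$

Since $\kappa>n$, we have $\lambda>\mu$. The assumptions hold with $x^\star=0$ and $\zeta=0$.

**The quantizer.** The smallest absolute entry of $a_i$ is $b/\sqrt n$, where $b=\sqrt{(1-s^2)/(n-1)}-s>0$. Define

$$\psi(v)=\operatorname{sign}(\langle e,v\rangle)\min\Big\{\frac{|\langle e,v\rangle|}s,\ \|v\|,\ \frac{\sqrt n}b\min_j|v^j|\Big\}.$$

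This function is continuous, with $\psi(tv)=t\psi(v)$ and $\psi(a_i)=1$. It vanishes whenever a coordinate of $v$ does. For $0<\beta'\le\beta$ and a random variable $Z$ with mean zero and variance one,

$$Q(v,\omega)=v-\sqrt{\beta'}\,Z(\omega)\,\psi(v)\,e$$

is therefore a regular URQ with $\nu=\beta$.

In both parts below, $\sqrt{\beta'}|Z|\le6s$, so coordinate $j$ changes by at most $6s|v^j|/b$. If $\kappa\ge50n$, then $b\ge6s$, and $Q$ is sign-preserving.

In both parts we will also find a number $\delta>s$ such that the dynamics are governed by

$$M=L\sum_i(a_i-\delta e)a_i^{\mathsf T}=\mu\Big(1-\frac\delta s\Big)ee^{\mathsf T}+\lambda\Pi. \tag{C.2}$$

**Part (b).** Take $\beta'=\min\{\beta,36s^2/\tau\}$. Choose a fast set $A$ of probability $p=1/(\tau+1)$ for every worker, and let

$$Z=\sqrt\tau\ \text{ on }A,\qquad Z=-1/\sqrt\tau\ \text{ off }A. \tag{C.3}$$

By (C.1), $\tilde a_i=a_i-\delta e$ with $\delta=\big(1-(1-p)^\tau\big)\sqrt{\beta'\tau}$. Since $(1+1/\tau)^\tau\ge2$, we have $\delta\ge\sqrt{\beta'\tau}/2>s$. By Lemma C.1, the means satisfy the recursion of Lemma C.2 with the matrix (C.2). Its determinant is negative, which proves (b).

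**Part (a).** Take $\beta'=\min\{\beta,4s^2(2\tau+1)/\tau^2\}$, let $\omega$ be uniform on $(0,1)$, and set

$$Z(\omega)=\frac{\sqrt{2\tau+1}}\tau\big((\tau+1)\omega^\tau-1\big).$$

This is the extremal law in Lemma B.1(ii). It has mean zero and, by (B.1), variance one. Also $|Z|\le\sqrt{2\tau+1}$, so $\sqrt{\beta'}|Z|\le6s$.

Let $k-\tau_k^i$ be the index of the largest of $\omega^i_{k-\tau},\dots,\omega_k^i$. This index is almost surely nondecreasing in $k$, so the master never returns to an older message. The selected seed has density $(\tau+1)y^\tau$, and (B.1) gives

$$\delta:=\sqrt{\beta'}\,\mathbf EZ(\omega^i_{k-\tau_k^i})=\frac{\tau\sqrt{\beta'}}{\sqrt{2\tau+1}}>s.$$

The update direction is

$$g_k=\sum_iC_k^ix_{k-\tau_k^i},\qquad C_k^i=L\big(a_i-\sqrt{\beta'}Z(\omega^i_{k-\tau_k^i})e\big)a_i^{\mathsf T}.$$

The matrices $C_k^i$ are bounded and independent of $x_{k-\tau}$, and $\mathbf E\sum_iC_k^i=M$. Let $\Sigma=ee^{\mathsf T}-\Pi$. By (C.2), $-\Sigma M\succeq\lambda_0I$, where $\lambda_0=\min\{\mu(\delta/s-1),\lambda\}>0$.

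Put $V_k=\mathbf E\langle x_k,\Sigma x_k\rangle$, $X_k=\mathbf E\|x_k\|^2$ and $R_k=\max_{t\in[k-2\tau,k]}\|x_t\|$. Let $C$ denote constants that do not depend on $k$ or $\gamma$. We have $\|g_k\|\le CR_k$, and $\|x_t-x_{k-\tau}\|\le C\gamma R_k$ for $t\in[k-\tau,k]$. Now

$$V_{k+1}-V_k=-2\gamma\,\mathbf E\langle x_k,\Sigma g_k\rangle+\gamma^2\,\mathbf E\langle g_k,\Sigma g_k\rangle.$$

The last term is at most $C\gamma^2\mathbf ER_k^2$ in absolute value. Replacing $x_k$ and every $x_{k-\tau_k^i}$ by $x_{k-\tau}$ changes the first term by at most $C\gamma^2\mathbf ER_k^2$. After this replacement, independence shows that the first term is at least $2\gamma\lambda_0X_{k-\tau}$. Since also $|X_k-X_{k-\tau}|\le C\gamma\mathbf ER_k^2$,

$$V_{k+1}\ge V_k+2\gamma\lambda_0X_k-C\gamma^2\sum_{t=k-2\tau}^kX_t.$$

Start from $x_0=e$, so that $V_0=1$ and $X_t=1$ for $t\le0$. Summing and using $X_k\ge V_k$ gives

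$$X_k\ge1-C\gamma^2(2\tau+1)^2+\big(2\gamma\lambda_0-C\gamma^2(2\tau+1)\big)\sum_{t=0}^{k-1}X_t.$$

For all sufficiently small $\gamma$, the right side is at least $\frac12+\gamma\lambda_0\sum_{t=0}^{k-1}X_t$. By induction, $X_k\ge\frac12(1+\gamma\lambda_0)^k$. ∎

## Appendix D. Proof of Proposition 5.2

Let $b=\sqrt r\,\zeta/\mu$. Give $r/2$ workers the loss $\frac\mu{2r}(x-b)^2$ and the other $r/2$ workers the loss $\frac\mu{2r}(x+b)^2$. This problem has the required parameters and $x^\star=0$.

Let $Q(v)=(1+\sqrt\beta Z)v$, with $Z$ as in (C.3). The first group has fast set $A$, and the second group has no delay. By (C.1), the coefficients of the first group sum to $1+\delta$, where $\delta\ge\sqrt{\beta\tau}/2$.

If $\bar x_k$ is unbounded, the claim is immediate. Otherwise, average the mean recursion given by Lemma C.1 over the first $k$ iterations. The boundary terms tend to zero, so $y_k=\frac1k\sum_{t=0}^{k-1}\bar x_t$ satisfies

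$$(1+\delta)(y_k-b)+(y_k+b)\to0.$$

Thus $y_k\to\delta b/(2+\delta)$, which is at least $\sqrt{\beta\tau}\,b/6$ because $\beta\tau\le4$. It follows that $\limsup_k\mathbf Ex_k^2\ge\beta\tau b^2/36$. Finally, $b^2=\kappa\zeta^2/(\mu L)$. ∎

## Appendix E. Proof of Theorem 6.1

We first find a vector whose effective direction is turned through a large angle. We then choose the second loss so that this turn reverses the sign of the determinant.

**Step 1: turning a flat vector.** Let $D=\min\{d,(\tau+1)c\}$, so that $2c\le D\le2\tau c$, and let $a=D^{-1/2}(e_1+\dots+e_D)$. Enlarge $\operatorname{supp}Q(a,\omega)$ to a set $J(\omega)\subseteq[1,D]$ of exactly $c$ elements by adding the smallest unused indices.

The variable $X=\langle a,Q(a)\rangle$ has mean one, so

$$\sum_{j=1}^D\mathbf E\big[X\,\mathbf 1\{j\in J\}\big]=c.$$

Choose an index $j$ whose term is at most $c/D$, and take $A=\{j\in J\}$ as the fast set. Put $p=\mathbf P(A)$ and $w=(1-p)^\tau$. Since $Q^j(a)$ vanishes off $A$, (C.1) gives

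$$\tilde a^j=\frac{W+w}{\sqrt D},\qquad\langle a,\tilde a\rangle\le W\frac cD+w.$$

We have $W\ge\max\{1,\tau w\}$, so $w/(W+w)\le1/(\tau+1)$. As $c/D<1$,

$$\frac{\langle a,\tilde a\rangle}{W+w}\le R:=\frac{1+\tau c/D}{\tau+1}<1.$$

**Step 2: separating $a$ from $\tilde a$.** For $\lambda\in(R,1)$, let $u$ be the unit vector in the direction of $a-\lambda\sqrt D\,e_j$. Step 1 and a direct computation give

$$\langle u,\tilde a\rangle<0<\langle u,a\rangle,\qquad\frac1{\langle u,a\rangle^2}=1+(D-1)\frac{\lambda^2}{(1-\lambda)^2}.$$

Moreover,

$$\frac R{1-R}=\frac{D+\tau c}{\tau(D-c)}\le\frac{6c}D.$$

For $\lambda$ close enough to $R$, we therefore have

$$\frac1{\langle u,a\rangle^2}\le1+\frac{36c^2}D\le1+36\max\Big\{\frac c\tau,\frac{c^2}d\Big\}\le\frac\kappa4. \tag{E.1}$$

**Step 3: the problem.** Let

$$f_1(x)=\frac L2\langle a,x\rangle^2,\qquad f_2(x)=\frac L2\big(\|x\|^2-\langle u,x\rangle^2\big).$$

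Both losses are convex and $L$-smooth, and both gradients vanish at zero. The smallest eigenvalue of $\nabla^2f=L(I+aa^{\mathsf T}-uu^{\mathsf T})$ is

$$L\Big(1-\sqrt{1-\langle u,a\rangle^2}\Big)\ge\frac L2\langle u,a\rangle^2\ge\frac{2L}\kappa=\mu,$$

where we used (E.1). Thus the assumptions hold with $\zeta=0$.

Give worker 1 the fast set $A$. Give worker 2 no delay, so that $\mathbf Eq_k^2=L(I-uu^{\mathsf T})\bar x_k$. By Lemma C.1, the means obey the recursion of Lemma C.2 with $M=L(I+\tilde aa^{\mathsf T}-uu^{\mathsf T})$. Sylvester's determinant identity gives

$$\det M=L^d\det\begin{pmatrix}1+\langle a,\tilde a\rangle&-\langle a,u\rangle\\ \langle u,\tilde a\rangle&0\end{pmatrix}=L^d\langle u,a\rangle\langle u,\tilde a\rangle<0.$$

Lemma C.2 now gives divergence for every $\gamma>0$. ∎

## Appendix F. Proof of Propositions 7.1 and 7.2

In each case, we show that the means obey the recursion of Lemma C.2 with $M=\sum_i\tilde a_ia_i^{\mathsf T}$ for suitable vectors $\tilde a_i$. Since $\det[a_1\ a_2\ a_3]=-0.01$, it then suffices to prove that $\det[\tilde a_1\ \tilde a_2\ \tilde a_3]>0$. Both times this determinant has the form

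$$\phi^2(1.99\,\phi_1-2\phi_2)=\phi^2\big(2(\phi_1-\phi_2)-0.01\,\phi_1\big),\qquad\phi>0. \tag{F.1}$$

**Proposition 7.1.** The delays are two-speed with $\tau=1$, so Lemma C.1 applies. For a vector $a$, let $\pi_j=|a^j|/\|a\|$ and let $p$ be the probability that its message is fast. By (C.1),

$$\tilde a^j=a^j\Big(\prod_{l\ne j}(1-\pi_l)+1-p\Big).$$

Hence $\tilde a_2=\phi a_2$ and $\tilde a_3=\phi a_3$ for a common $\phi>0$, while $\tilde a_1=(1.99\,\phi_1,\phi_2,\phi_2)$ with $\phi_1\le2$. For $a_1$ we have $\pi_1>0.81$ and $\pi_2=\pi_3<0.41$. Therefore

$$\phi_1-\phi_2=(1-\pi_2)(\pi_1-\pi_2)>0.2,$$

and (F.1) is positive. ∎

**Proposition 7.2.** Let $B_{ij}$ be the fair random bit that indicates whether worker $i$ keeps coordinate $j$ at iteration $k$. These bits determine $\sigma_k$ and are independent of $x_k$. Thus $\bar x_{k+1}=(I-\gamma M)\bar x_k$, with

$$\tilde a_i^j=\phi_{ij}a_i^j,\qquad\phi_{ij}=2\,\mathbf E[B_{ij}/\sigma_k]\in(0,1].$$

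By symmetry, $\phi_{12}=\phi_{22}=\phi_{13}=\phi_{33}=:\phi$ and $\phi_{21}=\phi_{31}=:\phi_2$. With $\phi_1=\phi_{11}$, the determinant is (F.1).

A conflict graph on three workers with $0,1,2,3$ edges has $\sigma_k=1,2,\sqrt7,3$, respectively. Coordinate 2 creates the edge $\{1,2\}$ with probability $1/4$. Independently, coordinate 3 creates the edge $\{1,3\}$ with probability $1/4$.

To compute $\phi_1-\phi_2=2\,\mathbf E[(B_{11}-B_{21})/\sigma_k]$, condition on $(B_{11},B_{21},B_{31})$. The patterns $(1,0,0)$ and $(0,1,0)$ create no edge, and their contributions cancel. The pattern $(1,0,1)$ creates the edge $\{1,3\}$, and the pattern $(0,1,1)$ creates the edge $\{2,3\}$. Hence

$$\phi_1-\phi_2=\frac14\left[\Big(\frac38+\frac1{4\sqrt7}\Big)-\Big(\frac9{32}+\frac3{8\sqrt7}+\frac1{48}\Big)\right]=\frac14\Big(\frac7{96}-\frac1{8\sqrt7}\Big)>0.006.$$

Since $\phi_1\le1$, (F.1) is positive. Lemma C.2 with $\tau=0$ completes the proof. ∎
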